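# THE PRICE OF ASYMPTOTIC NORMALITY IN ADAPTIVE PARAMETRICALLY GUIDED REGRESSION

Claude

*Autonomous unpublished manuscript*

□ *A guided regression estimator would ideally be $\sqrt n$-consistent when the guide is correct, accurate when it is not, and approximately normal throughout. We determine what the last requirement costs for estimation at a point. With Gaussian errors, an estimator that is $\sqrt n$-consistent at one guide and asymptotically normal uniformly over a second-order smoothness class has worst-case error of larger order than $(\ln^2 n/n)^{2/5}$. It therefore cannot attain Lepski's adaptive rate $(\ln n/n)^{2/5}$. The same holds if normality is replaced by the existence of a uniformly consistent standard error. For known error variance, guides linear in their parameters, symmetric convex classes and possibly randomized estimators, we obtain the exact asymptotic constant when normal quantiles must be accurate over a prescribed, slowly growing range. We also obtain the exact order under a prescribed Berry–Esseen bound. Finally, for independent errors with bounded third moments and a smooth positive guide with a regular first stage, an explicit nonrandomized estimator is uniformly asymptotically normal and comes within an arbitrarily slowly diverging factor of $(\ln^2 n/n)^{2/5}$.*

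**Keywords** Adaptive estimation; Combined semiparametric estimation; Exact minimax constant; Uniform asymptotic normality.

**JEL Classification** C13; C14.

## 1. INTRODUCTION

Kernel regression protects against misspecification at the cost of slow convergence. Parametrically guided methods (Glad, 1998; Hjort and Glad, 1995) try to recover part of that cost by smoothing only the departure of the regression function from a parametric fit. Martins-Filho, Mishra and Ullah (2008) unified the additive and multiplicative versions of this idea by writing

$$m(u)=m(u;\theta)+m(u;\theta)^{\alpha}r(u). \tag{1}$$

They estimate $\theta$ first and then $r$ by a local linear fit. For nonstochastic $\alpha$ and bandwidth $h$, they prove asymptotic normality with the usual local linear variance; see also Fan, Wu and Feng (2009).

That variance is of order $1/(nh)$ even when the guide is exactly right. To profit fully from a good guide one must widen the bandwidth, and the optimal bandwidth in their article is infinite when the guide is correct. The tuning must therefore come from the data, and they point out that their limit theory does not cover this. We ask whether any procedure can be $\sqrt n$-consistent when the guide is right, accurate when it is wrong, and asymptotically normal in all cases.

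Two literatures bear on the question. The first derives limit laws. Fan and Ullah (1999) do so for a combined estimator, treating correct, incorrect and approximately correct models separately. Case-by-case approximations can be poor near the points where an estimator switches regime (Leeb and Pötscher, 2005). In particular, Pötscher and Leeb (2009) show that thresholding, LASSO and SCAD estimators remain far from normal there. Their results concern particular estimators, and leave open what a better construction could achieve.

The second literature bounds risk. Lepski (1990) and Brown and Low (1996) show that a polynomial gain at one function forces the pointwise rate $n^{-2/5}$ to deteriorate to $(\ln n/n)^{2/5}$. Lepski and Spokoiny (1997) give exact constants, and Cai and Low (2005) give a theory for general convex classes. Recent work on guided estimation also bounds risk (Li and Zhang, 2026; Matsuno and Naito, 2026). These bounds place no requirement on the shape of the estimator's distribution.

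We show that adaptation and uniform normality are compatible, and that having both costs strictly more than Lepski's logarithm. As an example, take $N(0,\sigma^2)$ errors with known $\sigma$, a straight-line guide, a regular design with density $g_X$, and regression functions within $L(u-x)^2/2$ of their tangent at an interior point $x$. Among possibly randomized estimators of $m(x)$ whose error is $O(n^{-1/2})$ when the guide is correct, the best worst-case error is as follows.

| Requirement, uniformly over the class | Best worst-case error |
|---|---|
| None (known; root mean squared error) | of order $(\ln n/n)^{2/5}$ |
| Asymptotic normality, or a consistent standard error | every rate of larger order than $(\ln^2 n/n)^{2/5}$, and no other |
| Normal quantiles accurate out to $\Lambda_n$ standard deviations, with $\Lambda_n\to\infty$ and $\Lambda_n=n^{o(1)}$ | $\left(\tfrac12+o(1)\right)L^{1/5}\left(\dfrac{3\sigma^2\Lambda_n^2\ln^2 n}{40\,n\,g_X(x)}\right)^{2/5}$ |
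| Berry–Esseen error at most $n^{-c}$, with $c>0$ fixed | of order $(\ln^3 n/n)^{2/5}$ |

The reason is a limit on how fast the scale of an approximately normal estimator can change. Theorem 1 shows that it grows at most exponentially in the statistical distance from the guide, with exponent $1/(\sqrt2\Lambda_n)$. The constrained risk inequality of Brown and Low permits growth that is exponential in the squared distance. We attain the exponent with an estimator whose level sets are envelopes of circles. To our knowledge, the last three rows of the table are new.

Section 2 defines the class of estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

## 2. THE CLASS OF ESTIMATORS

We condition on the regressors and observe

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The target is $m(x)$ at a fixed point $x$. We write $\|f\|^2=\sum_i f(x_i)^2$, and $|\cdot|$ is the Euclidean norm. The standard normal distribution function and density are $\Phi$ and $\varphi$. Positive constants $c$ and $C$ may change from line to line.

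An estimator $T_n$ may use auxiliary randomization. It comes with a nonrandom center $b_n(m)$ and scale $s_n(m)>0$, which may depend on $m$ in any way. Put

$$F_{n,m}(z)=P_m\{T_n\le b_n(m)+s_n(m)z\},\qquad R_n(m)=\big\{(b_n(m)-m(x))^2+s_n(m)^2\big\}^{1/2}.$$

Thus $R_n^2$ is the usual asymptotic mean squared error.

**Definition.** Let $\mathcal F$ be a set of regression functions, possibly depending on $n$. On $\mathcal F$, the estimator is

1. *uniformly normal* if $\Delta_n=\sup_{m\in\mathcal F}\sup_z|F_{n,m}(z)-\Phi(z)|\to0$;
2. *$\Lambda_n$-normal*, for a sequence $\Lambda_n\to\infty$, if $\sup_{m\in\mathcal F}\sup_{|z|\le\Lambda_n}|\Phi^{-1}(F_{n,m}(z))-z|\to0$;
3. *studentizable* if $(T_n-b_n(m))/s_n(m)=O_p(1)$ and $\hat s_n/s_n(m)\to1$ in probability for some statistic $\hat s_n$, both uniformly over $\mathcal F$.

Property 3 holds for any estimator whose exact variance can be estimated with uniformly vanishing relative error: take the exact mean and standard deviation as center and scale. Under property 1, every limit law of $(T_n-m(x))/R_n(m)$ has second moment one. Our lower bounds for $R_n$ then hold for the actual root mean squared error as well.

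Property 2 says that the normal quantile plot is straight out to $\pm\Lambda_n$, and it implies property 1. For the converse, note that for fixed $0<\epsilon\le1/4$, as $A\to\infty$,

$$e^{A^2/2}\inf_{|z|\le A-3/4}|\Phi(z\pm\epsilon)-\Phi(z)|\ \ge\ e^{A^2/2}\,\epsilon\,\varphi(A-1/2)\to\infty. \tag{2}$$

Hence $\Delta_n\le\delta_n\to0$ implies $\Lambda_n$-normality with $\Lambda_n=\sqrt{2\ln(1/\delta_n)}-1$.

All our constructions use a smoothed version of the soft threshold of Donoho and Johnstone (1994). For $\eta>0$ and $\lambda\ge0$ let

$$\psi(v)=\frac1\eta\ln\frac{1+e^{\eta(v-\lambda)}}{1+e^{-\eta(v+\lambda)}}.$$

This function is odd, and $\psi(v)-v\to-\lambda$ as $v\to\infty$. Its derivative is $\chi_++\chi_-$, where $\chi_\pm(v)=1/(1+e^{\eta(\lambda\mp v)})$. It follows that

$$0<\psi'(v)\le\min\{1,2e^{\eta(|v|-\lambda)}\},\qquad|\psi(v)-v|\le\min\{|v|,\lambda\},\qquad|\psi''|\le\eta\psi'. \tag{3}$$

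Each $\chi=\chi_\pm$ satisfies $3\chi'^2/\chi-\chi''=\eta^2\chi(1-\chi)(2-\chi)$. The Cauchy–Schwarz inequality therefore gives

$$3(\psi''/\psi')^2-\psi'''/\psi'\le2\eta^2. \tag{4}$$

We can now define the explicit estimator. Fix $\alpha\in\mathbb R$ and $\kappa\in(0,1)$. Let $h_j=\kappa^j$ and $\tau_j=(nh_j)^{-1/2}$ for $0\le j\le J$, where $J$ is the first index with $h_J\le n^{-1/3}$. Let $\hat m_0=m(x;\hat\theta)$ be the parametric fit. For $j\ge1$, let $W_{ji}$ be the local linear weights at $x$ with bandwidth $h_j$, and let

$$\hat m_j=m(x;\hat\theta)+\sum_iW_{ji}\left(\frac{m(x;\hat\theta)}{m(x_i;\hat\theta)}\right)^{\alpha}\big(y_i-m(x_i;\hat\theta)\big)$$

be the estimator of Martins-Filho et al. (2008). For a positive sequence $\eta_n\to0$, take $\eta=\eta_n$ and $\lambda=\eta_n^{-1}\ln n$, and set

$$\hat m^*=\hat m_0+\sum_{j=1}^J\tau_j\,\psi\!\left(\frac{\hat m_j-\hat m_{j-1}}{\tau_j}\right). \tag{5}$$

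## 3. ASYMPTOTIC PROPERTIES

Each result states which of the following assumptions it uses. Under A1 and A2 alone, the regressors may lie in any set.

**Assumption A1.** The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known.

**Assumption A2.** 1. The guides form a finite-dimensional linear space $V$ whose design matrix has full column rank. We write $\Pi$ for the least squares fit in $V$, and $v_n>0$ for the standard deviation of $(\Pi y)(x)$. 2. The class $\mathcal F$ is nonempty, convex and symmetric about zero, and $\mathcal F+V=\mathcal F$. 3. For every $\lambda$, the following modulus is finite:

$$\omega_n(\lambda)=\sup\{f(x):f\in\mathcal F,\ \Pi f=0,\ \|f\|\le\sigma\lambda\}.$$

**Assumption A3.** 1. The $x_i$ lie in $[0,1]$, and $0<x<1$. 2. Their empirical distribution function is uniformly within $O(n^{-1/2}\ln n)$ of one with a continuous positive density $g_X$ on $[0,1]$. 3. The kernel $K$ is a symmetric Lipschitz probability density supported on $[-1,1]$.

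**Assumption A4.** The errors are independent, with $E\varepsilon_i=0$, $E\varepsilon_i^2\ge c$ and $E|\varepsilon_i|^3\le C$.

**Assumption A5.** The set $\Theta\subset\mathbb R^q$ is compact and convex, and $\hat\theta\in\Theta$. The guide $m(u;\theta)$ is positive and three times continuously differentiable on $[0,1]\times\Theta$. The set $\mathcal M$ consists of uniformly bounded functions. For each $n$ and $m\in\mathcal M$ there are $\theta_0\in\Theta$ and nonrandom vectors $\ell_i$ with $|\ell_i|\le C$ such that, uniformly over $\mathcal M$:

1. $\hat\theta-\theta_0=n^{-1}\sum_i\ell_i\varepsilon_i+o_p(n^{-1/2})$;
2. $n^{-1}\sum_i(\nabla_\theta m(x;\theta_0)^\top\ell_i)^2\ge c$;
3. $|\theta_0-\theta|\le C\sup_u|m(u)-m(u;\theta)|$ for all $\theta\in\Theta$.

Condition A3.2 holds almost surely under independent sampling from $g_X$. Given A3 and A4, conditions A5.1–A5.3 hold for least squares, projected onto $\Theta$, when the guide is linear in $\theta$ with linearly independent components. It suffices that the noiseless least squares coefficients of the members of $\mathcal M$ stay in a compact subset of the interior of $\Theta$.

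### 3.1. The Scale of a Normal Estimator

The first theorem contains all our lower bounds. It involves neither a guide nor a smoothness class.

**Theorem 1.** *Assume A1. Let $m_t=m_0+tf$ for $0\le t\le D$, where $\|f\|\le\sigma$, and where $m_0$, $f$ and $D$ may depend on $n$. Write $b_t=b_n(m_t)$ and $s_t=s_n(m_t)$. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that the following hold for all large $n$.*

*(a) If $T_n$ is $\Lambda_n$-normal on this segment, then for $0\le t\le D-C_\epsilon\Lambda_n$,*

$$s_t+\frac{|b_t-b_0|}{\Lambda_n}\le C_\epsilon\,s_0\exp\left\{\frac{(1+\epsilon)\,t}{\sqrt2\,\Lambda_n}\right\}.$$

*(b) If $T_n$ is uniformly normal or studentizable on this segment, then $s_t+|b_t-b_0|\le C_\epsilon s_0e^{\epsilon t}$ for $0\le t\le D$.*

The proof of (a) shows that the precision $\pi(t)=s_t^{-2}$ satisfies an approximate, discrete form of $\pi''\le2\pi/\Lambda_n^2$. A positive function with this property cannot decay quickly.

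### 3.2. The Exact Price

The next lemma shows that the exponent in Theorem 1(a) is sharp. The one after it gives up a constant factor in the exponent in exchange for a total variation bound. In both, $Y\sim N(\vartheta,1)$ with $\vartheta\in\mathbb R$ unknown, and the threshold $\lambda\ge0$ is arbitrary and may depend on $n$.

**Lemma 1.** *Fix $0<\beta<1/2$, let $A_n\to\infty$, and put $\eta=(1-2\beta)/(\sqrt2A_n)$. Let $U\sim N(0,1)$ be independent of $Y$. There is a statistic $Q=Q_n(Y,U)$ that is $(A_n-1)$-normal uniformly in $\vartheta$, with center $\psi(\vartheta)$ and scale $\psi'(\vartheta)/\beta$.*

**Lemma 2.** *There are absolute constants $\beta\in(0,1)$ and $C$ with the following property. For $A\ge1$ and $\eta=\beta/A$, there is a randomized statistic $Q$, based on $Y$, whose law is within $Ce^{-A^2/4}$ in total variation of $N(\psi(\vartheta),\psi'(\vartheta)^2/\beta^2)$ for every $\vartheta$.*

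Lemma 2 is proved by correcting an almost nonnegative signed kernel. Lou, Bresler and Pananjady (2025) use a strategy of this kind for normal targets with a nonlinear mean and constant variance. Here the variance must range over many orders of magnitude.

In the main theorem, $\rho_n$ is the accuracy demanded at the guide, and $N_n$ is the resulting gain over the nonparametric error.

**Theorem 2.** *Assume A1 and A2. Let $\rho_n\ge v_n$ satisfy $N_n=\omega_n(1)/\rho_n\to\infty$. Let $\Lambda_n\to\infty$ with $\ln\Lambda_n=o(\ln N_n)$, and put*

$$\lambda_n=\sqrt2\,\Lambda_n\ln N_n.$$

*(a) If $T_n$ is $\Lambda_n$-normal on $\mathcal F$ and $R_n(g)=O(\rho_n)$ for some $g\in V$, then*

$$\sup_{\mathcal F}R_n\ge(1-o(1))\,\omega_n(\lambda_n).$$

*(b) There is a randomized estimator, $\Lambda_n$-normal and studentizable on the set of all regression functions, such that*

$$\sup_VR_n\le v_n+o(\rho_n),\qquad\sup_{\mathcal F}R_n\le(1+o(1))\,\omega_n(\lambda_n).$$

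*(c) Put $\delta_n=e^{-\Lambda_n^2/2}$. Part (a) remains true if $\Lambda_n$-normality is replaced by $\Delta_n\le\delta_n$. Conversely, there is a randomized estimator whose law, for every $m$, is within $\delta_n$ in total variation of $N(b_n(m),s_n(m)^2)$. It satisfies $\sup_VR_n\le v_n+o(\rho_n)$ and, for large $n$, $\sup_{\mathcal F}R_n\le C\omega_n(\lambda_n)$ with $C$ absolute.*

*(d) If $T_n$ is uniformly normal or studentizable on $\mathcal F$ and $R_n(g)=O(\rho_n)$ for some $g\in V$, then $\sup_{\mathcal F}R_n\ge(1-o(1))\,\omega_n(B\ln N_n)$ for every fixed $B>0$.*

Without a distributional requirement, the modulus is evaluated at a point of order $\sqrt{\ln N_n}$ (Cai and Low, 2005). Normality thus squares the classical inflation of the noise level and multiplies it by $\Lambda_n$.

With $\rho_n=v_n$, the estimator in (b) is as efficient as least squares when the guide is correct. Its only randomization is the variable $U$. If two design points coincide, say $x_1=x_2$, one can take $U=(y_1-y_2)/(\sqrt2\sigma)$.

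**Corollary 1.** *Assume A1 and A3. Let $V$ be the straight lines and fix $L>0$. Let $\mathcal F$ consist of the functions for which $|m(u)-m(x)-d(u-x)|\le L(u-x)^2/2$ on $[0,1]$ for some $d\in\mathbb R$. For $1\le\lambda=n^{o(1)}$,*

$$\omega_n(\lambda)=\left(\tfrac12+o(1)\right)L^{1/5}\left(\frac{15\sigma^2\lambda^2}{4ng_X(x)}\right)^{2/5}.$$

*Consequently the last three rows of the table in Section 1 hold, with error measured by $R_n$.*

### 3.3. The Estimator $\hat m^*$

The estimators in Theorem 2 use Gaussian errors and knowledge of $\mathcal F$. The estimator (5) uses neither.

For $1\le p\le2$, let $\Sigma(p,L)$ consist of the functions on $[0,1]$ with $|r|\le L$ and $|r(u)-r(x)-d(u-x)|\le L|u-x|^p$ for some $|d|\le L$. Following (1), let

$$\mathcal H(p,L,\alpha')=\mathcal M\cap\big\{m(\cdot;\theta)+m(\cdot;\theta)^{\alpha'}r:\ \theta\in\Theta,\ r\in\Sigma(p,L)\big\}.$$

**Theorem 3.** *Assume A3–A5. Let $\kappa$ be fixed and sufficiently small, depending on $\alpha$ and on the quantities in these assumptions.*

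*(a) The estimator $\hat m^*$ is uniformly normal on $\mathcal M$. If $m\in\mathcal M$ is a guide, then $\hat m^*=m(x;\hat\theta)+o_p(n^{-1/2})$.*

*(b) For each $B>0$ there is a constant $C$ such that, for large $n$ and simultaneously for $1\le p\le2$, $0\le L\le B$ and $|\alpha'|\le B$, the estimator $\hat m^*$ satisfies*

$$\sup_{\mathcal H(p,L,\alpha')}R_n\le C\left\{n^{-1/2}+L^{1/(2p+1)}\left(\frac{\ln^2n}{n\eta_n^2}\right)^{p/(2p+1)}\right\}.$$

*(c) Suppose also that A1 holds and that $\mathcal M$ contains a fixed sup-norm ball around a guide $g$. Fix $p\in[1,2]$, $L>0$, $\alpha'$ and $\nu>p/(2p+1)$. Every estimator that is uniformly normal or studentizable on $\mathcal H(p,L,\alpha')$, and has $R_n(g)=O(n^{-\nu})$, satisfies*

$$\left(\frac n{\ln^2n}\right)^{p/(2p+1)}\sup_{\mathcal H(p,L,\alpha')}R_n\to\infty.$$

Since $\eta_n$ may tend to zero arbitrarily slowly, (b) and (c) match. The index $\alpha$ used by the estimator need not equal the index $\alpha'$ of the class.

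The proof also gives a delta-method standard error for $\hat m^*$, provided that the covariance matrix $\Gamma$ of the linearized increments in (5) is estimated consistently in operator norm, uniformly over $\mathcal M$. For $\alpha=0$ and a linear least squares first stage, $\Gamma$ is a known linear function of the error variances.

The proof of (c) uses only a smooth bump added to $g$, so it applies to ordinary Hölder balls too. Consider any estimator that attains Lepski's rates on two such balls with different exponents in $[1,2]$. With Gaussian errors, it is not uniformly normal on the rougher ball. Moreover, no method, the bootstrap included, estimates its variance with uniformly vanishing relative error there.

## 4. CONCLUSION

A guided estimator can adapt its smoothing to the quality of the guide and keep a uniformly valid normal approximation. For worst-case error at a point, the cost is a squared logarithm times a diverging factor. Theorem 2 gives that factor exactly in terms of the range over which normal quantiles must be accurate.

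The normal approximations are centered at $b_n(m)$, which includes the bias, as in Martins-Filho et al. (2008). They therefore do not yield the adaptive confidence intervals for $m(x)$ that Low (1997) rules out. Our lower bounds concern nonrandom scales and do not cover mixed normal limits or integrated loss. Under a Berry–Esseen constraint we have found the order of the error but not its constant.

## 5. APPENDIX

**Proof of Theorem 1.** Write $P_t$ and $F_t$ for $P_{m_t}$ and $F_{n,m_t}$. For every event $E$, including events that involve the randomization,

$$|\Phi^{-1}(P_t(E))-\Phi^{-1}(P_{t'}(E))|\le|t-t'|,\qquad P_t(E)^2\le e^{d^2}P_{t-d}(E)P_{t+d}(E). \tag{6}$$

The first inequality is the Neyman–Pearson lemma. The second follows by Cauchy–Schwarz, since the densities satisfy $p_t^2\le e^{d^2}p_{t-d}p_{t+d}$.

*Step 1: nearby points.* Suppose that $|\Phi^{-1}(F_t(z))-z|\le e_n$ for all $t$ and all $|z|\le\Lambda=\Lambda_n$, where $e_n\to0$. Let $z_0,d>0$ satisfy $z_0+d+2e_n<\Lambda$. Fix $t$, and for $|t'-t|\le d$ put

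$$z^\pm(t')=\frac{b_t\pm z_0s_t-b_{t'}}{s_{t'}}.$$

By (6), $\Phi^{-1}(F_{t'}(z^\pm(t')))$ is within $d+e_n$ of $\pm z_0$. Monotonicity of $F_{t'}$ then forces $|z^\pm(t')|<\Lambda$, and so $|z^\pm(t')\mp z_0|\le d+2e_n$. Taking the difference and the sum of $z^+$ and $z^-$ gives

$$|s_t/s_{t'}-1|\le(d+2e_n)/z_0,\qquad|b_t-b_{t'}|\le(d+2e_n)s_{t'}. \tag{7}$$

*Step 2: second differences.* Fix $0<\gamma<1/10$ with $1/(1-3\gamma)\le1+\epsilon$. Take $d=\gamma\Lambda$ and $z_0=(1-2\gamma)\Lambda$. Let $E^+=\{T_n>b_t+z_0s_t\}$ and $E^-=\{T_n\le b_t-z_0s_t\}$. By Step 1 and the normal tail estimate, uniformly in $t$ and $t'$,

$$\ln P_{t'}(E^\pm)=-z^\pm(t')^2/2+o(\Lambda^2).$$

The second inequality in (6) now yields

$$z^\pm(t-d)^2+z^\pm(t+d)^2\le2z_0^2+2d^2+o(\Lambda^2).$$

Average over the two signs, and use $\{z^+(t')^2+z^-(t')^2\}/2\ge z_0^2s_t^2/s_{t'}^2$. Put $\pi_k=s_{kd}^{-2}$, $k^*=\lfloor D/d\rfloor$ and $\mu=\sqrt2\gamma/(1-2\gamma)$. For large $n$ we obtain

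$$\pi_{k-1}+\pi_{k+1}\le(2+\mu^2+o(1))\,\pi_k\le2\cosh(\mu)\,\pi_k,\qquad1\le k<k^*.$$

*Step 3: positivity.* The ratios $r_k=\pi_k/\pi_{k-1}$ are positive and satisfy $r_{k+1}\le2\cosh\mu-1/r_k$. Put $\mu'=\sqrt2\gamma/(1-3\gamma)$ and $c_\gamma=2\cosh\mu'-2\cosh\mu>0$.

If $r_k\le e^{-\mu'}$, then $r_k+1/r_k\ge2\cosh\mu'$, so $r_{k+1}\le r_k-c_\gamma$. Iterating would give a negative ratio within $\lceil1/c_\gamma\rceil$ steps. Hence $r_k>e^{-\mu'}$ for all $k\le k^*-\lceil1/c_\gamma\rceil$. For these $k$,

$$s_{kd}\le s_0e^{k\mu'/2}\le s_0\exp\left\{\frac{(1+\epsilon)kd}{\sqrt2\Lambda}\right\}.$$

By (7), $s_t\le2s_{kd}$ and $|b_t-b_{kd}|\le\Lambda s_{kd}$ for $kd\le t\le(k+1)d$. Summing a geometric series proves (a).

*Step 4: part (b).* It suffices to show that, for some constant $M$, all large $n$ and $|t-t'|\le1$,

$$|\ln(s_{t'}/s_t)|\le\epsilon,\qquad|b_t-b_{t'}|\le M(s_t+s_{t'}). \tag{8}$$

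A geometric sum over unit steps then gives the claim. A uniformly normal estimator is $\Lambda_n$-normal for some $\Lambda_n\to\infty$, so (8) follows from (7) with $d=1$ and $z_0=\Lambda_n/2$.

For a studentizable estimator, choose $M$ so that the events

$$E_t=\{|T_n-b_t|\le Ms_t,\ |\ln(\hat s_n/s_t)|\le\epsilon/2\}$$

have $P_t(E_t)\ge0.9$ for all $t$ and all large $n$. By (6), $P_{t'}(E_t)>1/2$. Thus $E_t\cap E_{t'}$ is nonempty, which gives (8). ∎

**Proof of Lemma 1.** Write $A=A_n$, $s=\psi'/\beta$ and $k=s'/s$. For $t\in\mathbb R$ let $z_t(u)=(t-\psi(u))/s(u)$. Primes denote derivatives in $u$, so that $z_t'=-\beta-kz_t$. Wherever $|z_t|\le A$, (3) and (4) give $|z_t'|\le\beta+\eta A\le1/\sqrt2$ and

$$(z_t^2/2)''=\beta^2+3\beta kz_t+(3k^2-s''/s)z_t^2\le\beta^2+3\beta\eta A+2\eta^2A^2\le(1-0.9\beta)^2<1.$$

Let $\zeta_t$ be $z_t$ truncated to $[-A,A]$. Then $\zeta_t$ is $2^{-1/2}$-Lipschitz. The function $\zeta_t(u)^2-u^2=\min\{z_t(u)^2,A^2\}-u^2$ is concave near every point, and hence concave.

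*Step 1: the envelope.* Using a sup-convolution (Lasry and Lions, 1986), define

$$H_t(y)=\max_u\{\zeta_t(u)^2-(y-u)^2\},\qquad G_t(y)=\operatorname{sign}(\zeta_t(y))\sqrt{H_t(y)}.$$

Let $u^*$ be a maximizer. Moving $u^*$ toward $y$ cannot increase the objective, so $|y-u^*|\le|\zeta_t(u^*)|/\sqrt2$. Consequently

$$(y-u^*)^2\le H_t(y),\qquad|\zeta_t(y)-\zeta_t(u^*)|\le|\zeta_t(u^*)|/2,\qquad|y-u^*|\le\sqrt2\,|\zeta_t(y)|. \tag{9}$$

In particular, $\zeta_t(y)$ and $\zeta_t(u^*)$ have the same sign, and $H_t$ vanishes exactly where $\zeta_t$ does. We need three properties of $G_t$.

First, $G_t$ is 1-Lipschitz. Indeed, $H_t$ is locally Lipschitz with $|H_t'|=2|y-u^*|\le2\sqrt{H_t}$ almost everywhere, and $G_t$ changes sign only at zeros of $H_t$.

Second, $G_t(y)$ is continuous and nondecreasing in $t$, and runs from $-A$ to $A$. This follows from the same properties of $\zeta_t$ and the agreement of signs just noted.

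Third, the distance from $(\vartheta,0)$ to the graph of $G_t$ is exactly $|\zeta_t(\vartheta)|$. By definition, $G_t(y)^2+(y-\vartheta)^2\ge\zeta_t(\vartheta)^2$ for all $y$. Equality holds at $y_0$ when $-2y_0$ is a supergradient of $\zeta_t(u)^2-u^2$ at $\vartheta$, because $\vartheta$ then attains the maximum defining $H_t(y_0)$.

Define $Q=\min\{t:G_t(Y)\ge U\}$ if $|U|<A$, and $Q=\psi(Y)$ otherwise. Then

$$|P(Q\le t)-P(U\le G_t(Y))|\le P(|U|\ge A)\le e^{-A^2/2}. \tag{10}$$

*Step 2: the distribution.* Take any sequences $\vartheta=\vartheta_n$ and $|z_n|\le A-1$. Let $t=\psi(\vartheta)+s(\vartheta)z_n$, so that $\zeta_t(\vartheta)=z_n$. We must show that $\Phi^{-1}(P(Q\le t))-z_n\to0$. Passing to a subsequence, we may assume that $z_n$ converges in $[-\infty,\infty]$.

Suppose that $z_n\to\infty$. The open disc of radius $z_n$ about $(\vartheta,0)$ lies below the graph of $G_t$, so $P(U>G_t(Y))\le e^{-z_n^2/2}$. Since $G_t$ is 1-Lipschitz, the region above the graph contains an open quarter disc of radius $1/z_n$ with vertex $(y_0,G_t(y_0))$. Its points are within $z_n+1/z_n$ of $(\vartheta,0)$. Hence

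$$c\,z_n^{-2}e^{-z_n^2/2}\le P(U>G_t(Y))\le e^{-z_n^2/2}.$$

The error in (10) is of smaller order than the left side, because $z_n\le A-1$. Thus $\Phi^{-1}(P(Q\le t))=z_n+O(z_n^{-1}\ln z_n)$. The case $z_n\to-\infty$ is symmetric.

Suppose finally that $z_n\to z\in\mathbb R$. Since $|k|\le\eta\to0$, the equation for $z_t'$ gives $\zeta_t(\vartheta+u)\to z-\beta u$ locally uniformly. By (9), the maximizers stay within a bounded distance of $\vartheta$. Since $\max_w\{(a-\beta w)^2-w^2\}=a^2/(1-\beta^2)$, we get

$$G_t(\vartheta+u)\to(z-\beta u)/\sqrt{1-\beta^2}.$$

Therefore $P(Q\le t)\to P\{\sqrt{1-\beta^2}\,U+\beta(Y-\vartheta)\le z\}=\Phi(z)$. ∎

**Proof of Lemma 2.** Let $s=\psi'/\beta$ and $p_w(t)=\varphi((t-\psi(w))/s(w))/s(w)$. For real $y$ and complex $w$,

$$\chi_\pm(y)/\chi_\pm(w)=1+(1-\chi_\pm(y))(e^{\mp\eta(w-y)}-1).$$

For small $\beta$, the functions $\psi$, $s$ and $p_w(t)$ are therefore holomorphic in $w$ on $|\operatorname{Im}w|\le4A$. On the disc $|w-y|\le4A$ we have $s(w)=s(y)(1+O(\beta))$ and $|\psi(w)-\psi(y)|\le C\beta As(y)$, with absolute constants.

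Put $z=(t-\psi(y))/s(y)$ and $\epsilon=1/20$. If $\beta$ is a small enough absolute constant, then on that disc

$$p_w(t)=p_y(t)e^{\Xi(w)},\qquad|\Xi(w)|\le\epsilon(z^2+A^2), \tag{11}$$

where $\Xi$ is holomorphic and is real on the real axis. Hence

$$\int|p_w|\,dt\le2e^{\epsilon A^2},\qquad\int_{|z|>A}|p_w|\,dt\le Ce^{-A^2/4}. \tag{12}$$

Also $\int p_w\,dt=1$, by analytic continuation. Define

$$q_y(t)=\int_{-A}^Ap_{y+iv}(t)\varphi(v)\,dv.$$

This function is real by conjugate symmetry, and its integral over $t$ is $2\Phi(A)-1$.

*Step 1: the mean of $q_Y$.* For independent standard normal $Z$ and $Z'$,

$$Eq_Y(t)=E\big[p_{\vartheta+Z+iZ'}(t)\,1\{|Z'|\le A\}\big].$$

By the mean value property on circles, the event $Z^2+Z'^2\le A^2$ contributes $(1-e^{-A^2/2})p_\vartheta(t)$. By (12), the remainder has $L^1$ norm at most $2e^{\epsilon A^2-A^2/2}$. Thus $\int|Eq_Y-p_\vartheta|\,dt\le Ce^{-A^2/4}$.

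*Step 2: the negative part of $q_y$.* Fix $t$ with $|z|\le A$. Cauchy's estimates and (11) give $|\Xi'|\le\epsilon A$ and $|\Xi''|\le\epsilon$ on $|w-y|\le2A$. There is therefore a real $u$ with $|u-y|\le\epsilon A$ and $\Xi'(u)+u-y=0$. In the representation

$$q_y(t)=\frac1{i\sqrt{2\pi}}\int_{y-iA}^{y+iA}p_w(t)e^{(w-y)^2/2}\,dw,$$

move the path to the segment from $u-iA$ to $u+iA$. By (11), the two horizontal pieces contribute at most $Ce^{-A^2/4}p_y(t)$ in modulus. The vertical piece equals

$$p_u(t)e^{(u-y)^2/2}\int_{-A}^A\varphi(v)e^{\varrho(v)}\,dv,\qquad|\varrho(v)|\le\epsilon v^2/2.$$

Since $\operatorname{Re}e^{\varrho}\ge2-e^{|\varrho|}$, the real part of this integral is at least $2(2\Phi(1)-1)-(1-\epsilon)^{-1/2}>0$. Hence $q_y(t)\ge-Ce^{-A^2/4}p_y(t)$ for $|z|\le A$. Together with (12), this gives $\int q_y^-\,dt\le Ce^{-A^2/4}$.

Given $Y=y$, draw $Q$ from the density $q_y^+/\int q_y^+$. This density is within $Ce^{-A^2/4}$ of $q_y$ in $L^1$, uniformly in $y$. Step 1 completes the proof. ∎

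**Proof of Theorem 2.** Let $\mathcal F_0=\{f\in\mathcal F:\Pi f=0\}$. The modulus $\omega_n$ is nonnegative, nondecreasing and concave, so $\omega_n(\lambda)/\lambda$ is nonincreasing.

(a) Fix $0<\epsilon<1$. Choose $f\in\mathcal F_0$ with $\|f\|\le\sigma\lambda_n$ and $f(x)\ge(1-\epsilon)\omega_n(\lambda_n)$. The segment $m_t=g+tf/\lambda_n$, $0\le t\le\lambda_n$, lies in $\mathcal F$. Since $\lambda_n/\Lambda_n\to\infty$, Theorem 1(a) applies at $t=(1-\epsilon)\lambda_n$ and gives

$$|b_t-g(x)|\le C\Lambda_n\rho_nN_n^{1-\epsilon^2}=o(\omega_n(1)).$$

On the other hand, $m_t(x)-g(x)\ge(1-\epsilon)^2\omega_n(\lambda_n)$. Letting $\epsilon\to0$ proves (a).

(d) Repeat this argument with $B\ln N_n$ in place of $\lambda_n$. Theorem 1(b), with exponent $1/(2B)$, gives $|b_t-g(x)|\le C\rho_nN_n^{1/2}=o(\omega_n(1))$ along the whole segment.

(b) We first use the duality of Donoho (1994). Let $V^\perp\subset\mathbb R^n$ be the orthogonal complement of the guides at the design points. In $V^\perp\times\mathbb R$, the convex set $\{((f(x_i))_i,f(x)):f\in\mathcal F_0\}$ is disjoint from the open convex set $\{(u,t):|u|<\sigma\lambda_n,\ t>\omega_n(\lambda_n)\}$.

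Separate them by a nonzero functional $a_0t-a^\top u$ that is larger on the second set. Then $a_0\ge0$, and the infimum over that set is $a_0\omega_n(\lambda_n)-\sigma\lambda_n|a|$. This is nonnegative because $0\in\mathcal F_0$, so $a_0>0$ and we may take $a_0=1$. With $\tau=\sigma|a|$, symmetry of $\mathcal F_0$ gives

$$\sup_{f\in\mathcal F_0}\Big|f(x)-\sum_ia_if(x_i)\Big|+\tau\lambda_n\le\omega_n(\lambda_n). \tag{13}$$

In particular, $\tau\le\omega_n(\lambda_n)/\lambda_n\le\omega_n(1)$ for large $n$. Averaging $a_i$ over coinciding design points preserves (13), which justifies the remark on ties after the theorem.

If $a=0$, the estimator $(\Pi y)(x)$ has all the stated properties. Otherwise let $Y=a^\top y/\tau$. It is $N(\vartheta,1)$ with $\vartheta=\sum_ia_i(m-\Pi m)(x_i)/\tau$, and it is independent of $\Pi y$. Fix $\beta$, apply Lemma 1 with $A_n=\Lambda_n+3$ and $\lambda=(1+\beta)\eta^{-1}\ln N_n$, and set

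$$T_n=(\Pi y)(x)+\tau Q,\qquad b_n=(\Pi m)(x)+\tau\psi(\vartheta),\qquad s_n^2=v_n^2+\tau^2\psi'(\vartheta)^2/\beta^2. \tag{14}$$

By the quantile transformation, the standardized $Q$ can be coupled to a standard normal $Z$ so that they differ by $o(1)$ whenever $|Z|\le\Lambda_n+1$. The other summand of $T_n$ is independent of $Q$ and exactly normal. So $(T_n-b_n)/s_n$ is within $o(1)$ of a standard normal variable, outside an event of probability at most $e^{-(\Lambda_n+1)^2/2}$. By (2), $T_n$ is $\Lambda_n$-normal.

Replacing $\vartheta$ by $Y$ in $s_n$ gives a uniformly consistent standard error, because $|\ln\psi'(Y)-\ln\psi'(\vartheta)|\le\eta|Y-\vartheta|$.

For $m\in V$ we have $\vartheta=0$ and $b_n=m(x)$. By (3), $\tau\psi'(0)\le2\omega_n(1)N_n^{-1-\beta}=o(\rho_n)$. For $m\in\mathcal F$, (3) and (13) give

$$|b_n-m(x)|\le\frac\lambda{\lambda_n}\omega_n(\lambda_n),\qquad s_n\le\rho_n+\frac{\omega_n(\lambda_n)}{\beta\lambda_n}=o(\omega_n(\lambda_n)). \tag{15}$$

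Here $1\le\lambda/\lambda_n\to(1+\beta)/(1-2\beta)$. Letting $\beta\to0$ sufficiently slowly proves (b).

(c) By (2), $\Delta_n\le\delta_n$ implies $(\Lambda_n-1)$-normality. Part (a) and the concavity of $\omega_n$ give the lower bound.

For the converse, use (14) with $Q$ and $\beta$ from Lemma 2, taking $A=2\sqrt{\ln(C/\delta_n)}$ and $\lambda=2\eta^{-1}\ln N_n$. Adding an independent variable does not increase total variation distance. The bound on $V$ follows as before. The bound on $\mathcal F$ follows from (15), since now $\lambda_n\le\lambda\le C\lambda_n$ for large $n$. ∎

**Proof of Corollary 1.** The calculation of the modulus is classical (see Fan, 1993); we include it to account for $\Pi$. By A3 and integration by parts, a Lipschitz function $\phi$ with compact support satisfies, for small $h$,

$$\frac1{nh}\sum_i\phi\!\left(\frac{x_i-x}h\right)=\int\phi(v)g_X(x+hv)\,dv+O\!\left(\frac{\ln n}{h\sqrt n}\right). \tag{16}$$

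Choose $h$ so that $\frac4{15}ng_X(x)L^2h^5=\sigma^2\lambda^2$. The function $f(u)=\frac L2(h^2-(u-x)^2)_+$ belongs to $\mathcal F$. It has $\|f\|\sim\sigma\lambda$ and $(\Pi f)(x)=O(h^3)$. Shrinking $f-\Pi f$ by a factor $1-o(1)$ shows that $\omega_n(\lambda)\ge(1-o(1))Lh^2/2$.

Conversely, let $W_i$ be the local linear weights with the Epanechnikov kernel and bandwidth $h$. By (16), $|W|^2\sim3/(5nhg_X(x))$ and $\sum_i|W_i|(x_i-x)^2\sim h^2/5$. These weights reproduce straight lines, so every $f\in\mathcal F$ with $\|f\|\le\sigma\lambda$ satisfies

$$f(x)\le\sigma\lambda|W|+\frac L2\sum_i|W_i|(x_i-x)^2=\left(\frac25+\frac1{10}+o(1)\right)Lh^2.$$

This proves the formula. Now apply Theorem 2 with $\rho_n=v_n\asymp n^{-1/2}$. Then $\ln N_n\sim(\ln n)/10$ and $\lambda_n^2\sim\Lambda_n^2\ln^2n/50$. Parts (a) and (b) give the third row of the table. Part (c), with $\Lambda_n^2=2c\ln n$, gives the fourth. Part (d), together with (b) for slowly growing $\Lambda_n$, gives the second. ∎

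**Proof of Theorem 3.** All $o_p$ and $O_p$ terms are uniform over $\mathcal M$. By A3 and (16), for large $n$ the weights $W_{ji}$, $j\ge1$, are well defined and bounded by $C\tau_j^2$. They vanish outside $|x_i-x|\le h_j$, a window containing at most $Cnh_j$ points. Since they sum to one,

$$\sum_i|W_{ji}|\le C,\qquad\sum_iW_{ji}^2\ge c\tau_j^2.$$

These constants do not depend on $\kappa$. Set $W_{0i}=0$.

*Step 1: linearization.* Let $\varrho_i(\theta)=(m(x;\theta)/m(x_i;\theta))^\alpha$ and

$$G_j(\theta)=m(x;\theta)+\sum_iW_{ji}\varrho_i(\theta)\big(m(x_i)-m(x_i;\theta)\big).$$

Then $\hat m_j=G_j(\hat\theta)+\sum_iW_{ji}\varrho_i(\hat\theta)\varepsilon_i$. The first two derivatives of $G_j$ and $\varrho_i$ are uniformly bounded. Put

$$\mu_j=G_j(\theta_0),\qquad a_{ji}=W_{ji}\varrho_i(\theta_0)+n^{-1}\nabla G_j(\theta_0)^\top\ell_i.$$

Taylor's theorem and A5.1 give

$$\max_j|\hat m_j-\mu_j-a_j^\top\varepsilon|=o_p(n^{-1/2})+O_p\Big(n^{-1/2}\sum_j\tau_j\Big)+O_p(J/n)=o_p(n^{-1/2}).$$

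Set all quantities with index $-1$ to zero. For $0\le j\le J$ define

$$Y_j=\frac{\hat m_j-\hat m_{j-1}}{\tau_j},\qquad\vartheta_j=\frac{\mu_j-\mu_{j-1}}{\tau_j},\qquad e_j=\frac{a_j-a_{j-1}}{\tau_j},\qquad\xi_j=e_j^\top\varepsilon.$$

Because $\sum_j\tau_j^{-2}\le Cn$, we have $|Y-\vartheta-\xi|=o_p(1)$.

*Step 2: Gaussian approximation.* Let $u_j=a_j/\tau_j$. Since $\max_i|a_{ji}|\le C\tau_j^2$ and $\sum_i|a_{ji}|\le C$, we have $|u_j^\top u_k|\le C\kappa^{|j-k|/2}$. Also $|u_0|\ge c$ by A5.2, and $|u_j|\ge c-C\sqrt\kappa$ for $j\ge1$.

For small $\kappa$, diagonal dominance places the eigenvalues of the Gram matrix of the $u_j$ in an interval $[c,C]$. The same holds for the vectors $e_j=u_j-\sqrt\kappa\,u_{j-1}$. By A4, it holds for $\Gamma=\operatorname{Var}(\xi)$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). It states that if $X_i$ are independent centered vectors in $\mathbb R^k$ and $\delta>0$, then $\sum_iX_i$ can be coupled to a centered normal vector $\xi^*$ with the same covariance so that

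$$P\Big(\Big|\sum_iX_i-\xi^*\Big|>3\delta\Big)\le CB_0\Big(1+\frac{|\ln B_0|}k\Big),\qquad B_0=k\delta^{-3}\sum_iE|X_i|^3,$$

with $C$ absolute. Here $X_i=\varepsilon_i(e_{ji})_j$, $k=J+1=O(\ln n)$ and $\sum_iE|X_i|^3\le C\tau_JJ=O(n^{-1/3}\ln n)$. Taking $\delta=1/\ln n$ gives

$$Y=\vartheta+\xi^*+\Delta,\qquad\xi^*\sim N(0,\Gamma),\qquad|\Delta|=o_p(1).$$

*Step 3: normality.* Write $\hat m^*=H(Y)$, where $H(Y)=\tau_0Y_0+\sum_{j\ge1}\tau_j\psi(Y_j)$. Put

$$d=\nabla H(\vartheta),\qquad b_n=EH(\vartheta+\xi^*),\qquad s_n^2=d^\top\Gamma d\asymp|d|^2.$$

By (3), $|\partial_jH(\vartheta+w)-d_j|\le d_j(e^{\eta|w_j|}-1)$. Let

$$Z^2=\sum_jd_j^2\big(e^{\eta(|\xi_j^*|+1)}-1\big)^2,\qquad\text{so that}\quad EZ^2\le C\eta^2|d|^2.$$

The Gaussian Poincaré inequality, $\operatorname{Var}F(\xi^*)\le\|\Gamma\|_{\rm op}E|\nabla F(\xi^*)|^2$, yields

$$E\big(H(\vartheta+\xi^*)-b_n-d^\top\xi^*\big)^2\le C\eta^2s_n^2.$$

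When $|\Delta|\le1$, we also have $|H(Y)-H(\vartheta+\xi^*)|\le(|d|+Z)|\Delta|$. Therefore

$$(\hat m^*-b_n)/s_n=d^\top\xi^*/s_n+o_p(1).$$

The leading term is exactly standard normal, which proves uniform normality. On the same event, $|\nabla H(Y)-d|\le Z=o_p(|d|)$. Hence $\nabla H(Y)^\top\hat\Gamma\,\nabla H(Y)/s_n^2\to1$ in probability whenever $\|\hat\Gamma-\Gamma\|_{\rm op}=o_p(1)$, as claimed after the theorem.

*Step 4: risk.* Let $m=m(\cdot;\theta)+m(\cdot;\theta)^{\alpha'}r\in\mathcal H(p,L,\alpha')$, and put $g_0=m(\cdot;\theta_0)$. By A5.3, $|\theta_0-\theta|\le CL$, so $g_0-m(\cdot;\theta)$ has $C^2$ norm at most $CL$. Multiplication by a function with bounded $C^2$ norm maps $\Sigma(p,L)$ into $\Sigma(p,CL)$. Thus $r_0=(m-g_0)/g_0^\alpha\in\Sigma(p,CL)$, and for $0\le j\le J$,

$$|\mu_j-m(x)|=g_0(x)^\alpha\Big|\sum_iW_{ji}r_0(x_i)-r_0(x)\Big|\le CLh_j^p.$$

Summing two geometric series gives

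$$S:=\sum_{j\ge1}\tau_j\min\{|\vartheta_j|,\lambda\}\le C\sum_j\min\{Lh_j^p,\lambda\tau_j\}\le CL^{1/(2p+1)}(\lambda^2/n)^{p/(2p+1)}.$$

By (3), $|H(\vartheta)-\mu_J|\le S$. The bounds of Step 3 give $|b_n-H(\vartheta)|+s_n\le C\sum_jd_j$.

Now $d_0=n^{-1/2}$. For $j\ge1$, (3) gives $d_j\le2\tau_jn^{-1/2}$ when $|\vartheta_j|\le\lambda/2$. Otherwise, $d_j\le\tau_j\le\tau_j\min\{|\vartheta_j|,\lambda\}$. Hence

$$R_n(m)\le C(n^{-1/2}+S+Lh_J^p).$$

Since $h_J\le n^{-1/3}$, $p\ge1$ and $L\le B$, the last term is absorbed in the bound for $S$. This proves (b).

If $m$ is a guide, then $\vartheta_j=0$ for $j\ge1$, and $\max_{j\ge1}|Y_j|=O_p(\sqrt J)=o_p(\lambda)$. With probability tending to one,

$$|\hat m^*-\hat m_0|\le2n^{-1/2}\sum_{j\ge1}\tau_j|Y_j|=o_p(n^{-1/2}).$$

This completes (a).

*Step 5: part (c).* Fix a smooth even function $\phi$ supported on $[-1,1]$, with $0\le\phi\le1$, $|\phi''|\le1$ and $\phi(0)>0$. For a fixed $B>0$ put

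$$h=(B\ln^2n/n)^{1/(2p+1)},\qquad f(u)=g(u)^{\alpha'}Lh^p\phi((u-x)/h).$$

For large $n$, the segment from $g$ to $g+f$ lies in $\mathcal H(p,L,\alpha')$, and $\|f\|\le\sigma D$ with $D=C\sqrt B\ln n$. Apply Theorem 1(b) with $\epsilon C\sqrt B<\nu-p/(2p+1)$. It gives $|b_n(g+f)-g(x)|=o(h^p)$, so

$$R_n(g+f)\ge(1-o(1))\,g(x)^{\alpha'}L\phi(0)h^p.$$

Since $B$ is arbitrary, (c) follows. ∎
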